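\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\col}{\mathbf{col}}

\begin{document}
\title{Data-Driven Prediction Bounds for Single-Output Systems with Few Inputs: Optimality up to Noise Inflation at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the prediction of the output of an unknown LTI system from data whose outputs carry noise of magnitude at most $N$. Existing perturbation bounds need a signal-to-noise condition and come with no converse. The smallest valid bound is the radius $\rho(N)$ of the set of predictions that the data do not exclude. We treat real systems with one output, $m$ inputs and known order $n$, with a persistently exciting offline input and at least $n$ past online samples. We compute a prediction and a guaranteed error bound that never exceeds $3\rho(\kappa N)+\kappa N$. No stability, controllability or signal-to-noise assumption is made. For fixed $m$ and any fixed $\varepsilon>0$, the running time is polynomial, and the inflation factor $\kappa$ is $K^{\varepsilon}$ times a polynomial in the order, the prediction horizon and the word length, where $K$ is the number of samples. In quasi-polynomial time, $K^\varepsilon$ can be replaced by a power of $\log K$. The method also de-noises the data with a real model of order $n$ and misfit at most $\kappa N$. The restriction on $m$ is necessary: if $m$ is part of the input, even $\kappa=K^{1/2-\varepsilon}$ is unattainable in polynomial time unless $\mathrm P=\mathrm{NP}$.
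\end{abstract}

\begin{IEEEkeywords}
Uncertainty quantification, data-driven prediction, output error, set membership, semidefinite relaxation
\end{IEEEkeywords}

\section{Introduction}
The fundamental lemma \cite{willems} makes it possible to predict the response of an LTI system from a recorded trajectory \cite{mr}, and predictive controllers are built on this fact \cite{deepc}. To enforce constraints when the record is noisy, such a controller needs a bound on the prediction error that can be computed from the data.

Kaviani, Markovsky and Ossareh \cite{kmo} gave two such bounds for bounded output noise, one for the raw Hankel matrix and one for its truncated singular value decomposition. Both require a singular value of the data matrix to exceed a multiple of the noise level. The later bound of Jin and Coulson \cite{jc} requires a comparable condition on a subspace distance. These results leave two questions open. When the condition fails, do the data really fail to determine the prediction? When it holds, how far is the bound from the best one?

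The best bound is the local radius of information of set-membership estimation \cite{mv}. In the output error setting, computing it is a non-convex problem. Convex outer approximations are available \cite{cpr,cgv,lf}, but we know of no estimate of their conservatism that holds on all data sets at polynomial cost. For the related de-noising problem, the relaxation of Cifuentes \cite{cif} is exact when the noise is small enough.

This paper answers both questions for single-output systems, up to an inflation of the noise level. Theorem~\ref{thm:main} gives a valid bound that, on every admissible data set, is at most three times the best bound at level $\kappa N$, plus $\kappa N$. In particular, it is infinite only if no finite bound exists at level $\kappa N$. The comparison is with real systems of the same order, under the same pointwise noise model. For a fixed number of inputs, the algorithm is polynomial in all other dimensions, including the order, and $\kappa$ grows like an arbitrarily small power of the record length. Theorem~\ref{thm:hard} shows that with an unrestricted number of inputs no power below $1/2$ is attainable, unless $\mathrm P=\mathrm{NP}$. These are complexity results. The polynomials have large degree, and we do not propose the algorithm for practical use.

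The proof starts from a semidefinite relaxation and rounds it to a random model. Rounding succeeds if the denominator of that model is not small on the unit circle. A random \emph{real} polynomial, however, can be forced to vanish there, and this is the source of the hardness result. We move the zeros off the circle by multiplying perturbations of the model by all-pass factors. This is possible on a subspace whose codimension does not depend on the order. A selection lemma then shows that the remaining directions can be pinned down by guessing the denominator, coarsely, at a few frequencies.

Several ingredients have precedents. Weighting the equation error by the denominator goes back to \cite{sm}, and lifting its squared modulus is used in model reduction \cite{smd}. Gaussian rounding, and the gap between its real and complex versions, appear in \cite{luo}. The selection lemma uses barycentric spanners \cite{ak} and is in the spirit of rounding by conditioning \cite{brs}.

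Section~\ref{sec:form} states the problem, and Section~\ref{sec:main} the results. Section~\ref{sec:an} compares the bound with those of \cite{kmo}, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

We write $\col$ for vertical stacking, $\sigma$ for the forward shift, and $\delta_s$ for the unit impulse at time $s$. Polynomials are identified with their coefficient vectors. An unmarked norm is Euclidean, and $\preceq$ is the semidefinite order. The letter $C$ denotes positive absolute constants that may change from line to line.

\section{Problem Formulation}\label{sec:form}
A \emph{model} of order $n\ge1$ with $m\ge0$ inputs consists of a real polynomial $a$ and a row $b$ of $m$ real polynomials, all of degree at most $n$, with $a_n\neq0$. A record $(u,y)$ of length $K'$ is a \emph{trajectory} of the model if
\begin{equation}\label{eq:model}
a(\sigma)y(t)=b(\sigma)u(t),\qquad 0\le t<K'-n .
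\end{equation}
By the Cayley--Hamilton theorem, every single-output system with $n$ states satisfies such an equation. Conversely, every model has a realization with $n$ states.

We are given an offline record $(u_d,\tilde y_d)$ of length $L>n$, an online record $(u_{\rm ini},\tilde y_{\rm ini})$ of length $T_p$, and future inputs $u_{\rm pred}$ of length $T_f\ge1$. A model is \emph{consistent at level $N'$} if it has trajectories $(u_d,y_d)$ and $(u_{\rm ini},y_{\rm ini})$ with
\[
\|y_d-\tilde y_d\|_\infty\le N',\qquad \|y_{\rm ini}-\tilde y_{\rm ini}\|_\infty\le N'.
\]
Continuing the second trajectory with $u_{\rm pred}$ gives a prediction in $\R^{T_f}$. Let $\Y(N')$ be the set of all predictions obtained in this way, and let
\[
\rho(N')=\inf_{\hat y}\ \sup_{y\in\Y(N')}\|y-\hat y\|\ \in[0,\infty].
\]
If the noise is bounded by $N$, the true future output can be any point of $\Y(N)$. Hence no guaranteed bound, for any predictor, is smaller than $\rho(N)$.

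We call the data \emph{admissible} if:
\begin{enumerate}
\item $T_p\ge n$, and the Hankel matrix of $u_d$ with $n+1$ block rows has full row rank;
\item some model is consistent at the known level $N$;
\item $N\ge1$ and all samples are integers of magnitude at most $2^B$, as is $N$.
\end{enumerate}
The last condition is a choice of units for data with word length $B$. The problem is to compute $\hat y$ and a bound $\beta$ that is valid on $\Y(N)$ and comparable to $\rho(\kappa N)$, with $\kappa$ as small as possible.

\begin{remark}
Each output of a system with several outputs and $n$ states satisfies \eqref{eq:model}. Our bound is therefore valid output by output. Its optimality is claimed only for one output.
\end{remark}

\section{Main Results}\label{sec:main}
\subsection{Preliminaries}
Fix an integer $J\ge1$, which trades time for accuracy, and put
\begin{gather*}
K=L+T_p+T_f,\qquad d=(m+1)(n+1)+2n+T_f,\\
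\nu=d+B+J+\lceil\log_2K\rceil,\qquad q=(m+3)J.
\end{gather*}
Regard $\tilde y=\col(\tilde y_d,\tilde y_{\rm ini},0)$ and $u=\col(u_d,u_{\rm ini},u_{\rm pred})$ as signals on the cycle $\mathbb Z_K$. There, $|t|$ is the cyclic distance to $0$, and $\sigma$ has eigenvalues $z_k=e^{2\pi\mathrm ik/K}$.

A \emph{parameter} $\theta=(a,b,c,c')\in\R^d$ is a vector of $m+3$ polynomials, with $\deg c<n$ and $\deg c'<n+T_f$. Define
\[
H\theta=a(\sigma)\tilde y-b(\sigma)u+c(\sigma)\delta_{L-1}+c'(\sigma)\delta_{K-1}.
\]
The last two terms absorb the equations that cross a junction between records or involve future outputs. Let $e^\top\theta=a_n$ and $V=\{\theta:a_n=0\}$. We say that $\theta$ \emph{fits at level $N'$} if $a_n=1$ and $H\theta=a(\sigma)\xi$ for some $\xi$ with $\|\xi\|_\infty\le N'$. Its prediction is
\[
\Pm(\theta)=\mathcal L(a)^{-1}\col(c'_{n+T_f-1},\dots,c'_n),
\]
where $\mathcal L(a)$ is the lower triangular $T_f\times T_f$ Toeplitz matrix with first column $(a_n,a_{n-1},\dots)$, padded with zeros if necessary.

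\begin{lemma}\label{lem:fit}
A model with $a_n=1$ that is consistent at level $N'$ with prediction $y$ extends to a parameter that fits at level $N'$ and has $\Pm(\theta)=y$. Conversely, if $\theta$ fits at level $N'$, then $(a,b)$ is consistent at that level, and $\Pm(\theta)$ is within $\sqrt{T_f}N'$ of $\Y(N')$.
\end{lemma}

The next lemma confines the search to a finite range. Let $E_1=1+2^{B+1}(2K)^n$, and let $E_2=2^{\nu^C}$ with $C$ large. Call $\theta$ \emph{regular} if it fits at level $3N$, $\|\theta\|\le E_2$, and $|a(z_k)|\ge1/E_2$ for all $k$.

\begin{lemma}\label{lem:range}
For admissible data:
\begin{enumerate}
\item[(i)] Either every $y\in\Y(N)$ is within $N$ of $\Pm(\theta)$ for some regular $\theta$, or some regular $\theta$ has $\|a\|_1\ge99d^2E_1$.
\item[(ii)] If a model with $a_n=1$ and $\|a\|_1\ge E_1$ is consistent at a level $N'\ge1$, then $\rho(3N')=\infty$.
\end{enumerate}
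\end{lemma}

\begin{lemma}\label{lem:mult}
Let $\psi$ be a ratio of polynomials of degree at most $n+1$ whose denominator vanishes at no $z_k$, and let $|\psi(z_k)|\le A$ for all $k$. Then $\psi(\sigma)=\sum_{t\in\mathbb Z_K}\psi_t\sigma^t$ with $|\psi_t|\le CnA/(1+|t|)$.
\end{lemma}

\subsection{Upper bound on the prediction error}
\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given admissible data and $J\ge1$, uses $(K\nu)^{C(m+1)J}$ bit operations and returns $\hat y\in\R^{T_f}$ and $\beta\in[0,\infty]$ such that
\begin{equation}\label{eq:main}
\sup_{y\in\Y(N)}\|y-\hat y\|\ \le\ \beta\ \le\ 3\rho(\kappa N)+\kappa N,
\end{equation}
where $\kappa=\nu^{C}K^{1/J}$.
\end{theorem}

For fixed $m$ and $J$ the time is polynomial. For fixed $m$ and $J=\lceil\log_2K\rceil$ it is quasi-polynomial, and $\kappa\le(d+B+\log K)^C$.

\begin{corollary}\label{cor:den}
Given admissible data, a randomized algorithm with the same expected running time returns a real model of order $n$ that is consistent at level $\kappa N$.
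\end{corollary}

We now describe the algorithm. It uses the numbers
\begin{gather*}
\eta=\frac1{16T_f^2},\quad \lambda_0=C_0dT_f^3,\quad R=\frac{2\lambda_0(J+1)d}{\eta},\\
\Lambda=\nu^{C_1},\qquad \epsilon_0=\frac1{6dE_2},
\end{gather*}
where $C_0$, and then $C_1$, are sufficiently large absolute integers.

{\bf Step 1: relaxation.} For $\tau\in\mathbb Z_K$ let $\Omega_\tau=\operatorname{diag}(1+|t-\tau|)_t$, and let $h=\sum_t(1+|t|)^{-1}\le C\log K$. Let $W_\tau$ be the linear map on symmetric matrices determined by
\[
W_\tau(\theta\theta^\top)=18h\,a(\sigma)\Omega_\tau a(\sigma)^\top .
\]
Let $\X$ be the convex set of all $X\succeq0$ with $e^\top Xe=1$, $\operatorname{tr}X\le4E_2^2$ and
\begin{equation}\label{eq:lmi}
HXH^\top\preceq N^2\big(W_\tau(X)+\epsilon_0^2I\big)\quad\text{for all }\tau .
\end{equation}
Each $X\in\X$ splits as $X=\bar\theta\bar\theta^\top+S$. Its mean $\bar\theta=Xe$ has first component $\bar a$, and its covariance $S\succeq0$ is supported on $V$. Define $\ell_k\in\mathbb C^d$ by $\ell_k^\top\theta=a(z_k)$. For $D\succeq0$ write $|\ell|_D=(\ell^*D\ell)^{1/2}$ and $w_k(D)=|\ell_k|_D^2$. Thus $w_k(X)=|\bar a(z_k)|^2+w_k(S)$.

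{\bf Step 2: all-pass directions.} For $1\le i\le J$, let $\varsigma_i$ be a power of two within a factor $2$ of $K^{(2i-1)/J-1}$. Put
\[
p_i=\frac{1-\varsigma_i}{1+\varsigma_i},\qquad \phi_i(z)=\frac{1-p_iz}{z-p_i}.
\]
At $z=e^{\mathrm i\omega}$ we have $\phi_i=(\varsigma_i-\mathrm is)/(\varsigma_i+\mathrm is)$ with $s=\tan(\omega/2)$. If $z=z_k\ne\pm1$, then $1/K\le|s|\le K$, and therefore
\begin{equation}\label{eq:phase}
\max_i|\operatorname{Im}\phi_i(z_k)|\ge\tfrac12K^{-1/J}.
\end{equation}
Let $F$ be the set of $v\in V$ whose $m+3$ components all vanish at $p_1,\dots,p_J$. Its codimension in $V$ is at most $q$. For $v\in F$,
\begin{equation}\label{eq:allpass}
\phi_iv\in V,\qquad H(\phi_iv)=\phi_i(\sigma)Hv .
\end{equation}
For $D\succ0$ on $V$, let $D^F=\sum_jf_jf_j^\top$, where $(f_j)$ is a $D^{-1}$-orthonormal basis of $F$. This matrix describes the section by $F$ of the ellipsoid $\{v:vv^\top\preceq D\}$. Hence $D\mapsto D^F$ is monotone and positively homogeneous.

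{\bf Step 3: cells.} A \emph{cell} is a subset of $\X$ cut out by at most $q$ constraints of the form
\begin{equation}\label{eq:cell}
|\ell_k-\alpha e|_X^2\le\varrho^2 .
\end{equation}
Here $\varrho=2^i$ for an integer $|i|\le\Lambda$, and $\alpha\in\frac\varrho4(\mathbb Z+\mathrm i\mathbb Z)$ with $|\alpha|\le\sqrt\Lambda\varrho$. These constraints are linear in $X$. There are at most $(K\nu^C)^q$ cells. In each, use the ellipsoid method to maximize $\det X$ within a factor $2$. Stop after $(K\nu)^C$ operations, and discard the cell unless a positive definite $X\in\X$ has been found.

{\bf Step 4: test.} \emph{Accept} $X$ if, for all $k$,
\begin{equation}\label{eq:test}
w_k(X)\ge\epsilon_0^2,\qquad w_k(S)\le\frac{|\bar a(z_k)|^2}{16R^2}+\Lambda\,w_k(S^F).
\end{equation}
So at each frequency, either the uncertainty is small relative to the mean, or a fixed share of it lies in $F$.

{\bf Step 5: output.} For an accepted $X$, define the Gaussian vector
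\begin{equation}\label{eq:v}
v=v_0+\sum_{i=1}^J\phi_iv_i,
\end{equation}
with independent $v_0\sim\mathcal N(0,S)$ and $v_i\sim\mathcal N(0,S^F)$. On $V$ we have $\Pm(\bar\theta+x)=\Pm(\bar\theta)+\sum_{j=1}^{T_f}P_j(x)$, with $P_j$ a homogeneous polynomial of degree $j$. Put
\[
\beta_X=\sum_{j=1}^{T_f}(6d)^{j/2}\big(\E\|P_j(v)\|^2\big)^{1/2}.
\]
Let $\hat y=\Pm(\bar\theta)$ for any one accepted $X$. If the $a$-block of some accepted $X$ has trace at least $(10dE_1)^2$, return $\beta=\infty$. Otherwise return an integer upper approximation, within $2$, of
\[
N+\max_{X\text{ accepted}}\big(\|\Pm(\bar\theta)-\hat y\|+\beta_X\big).
\]

The analysis rests on three lemmas. The first explains why $q$ constraints suffice, although $V$ may have much larger dimension.

\begin{lemma}[Selection]\label{lem:sel}
Let $\mathcal D$ be a convex set of positive semidefinite matrices on $V$. Suppose that it contains $0$ and $r_0^2I$, and that $D\preceq r_1^2I$ on $\mathcal D$. Let $\tau_k\ge w_k(r_0^2I)$ be positive numbers, and put $G=1+144q^2d\log_2(r_1/r_0)$. Then there are a positive definite $D\in\mathcal D$ and a set $Z$ of at most $q$ indices such that, with $\varrho_k^2=\tau_k+w_k(D^F)$:
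\begin{enumerate}
\item[(i)] $w_k(D)\le G\varrho_k^2$ for all $k$;
\item[(ii)] if $D'\in\mathcal D$ and $w_j(D')\le\varrho_j^2$ for all $j\in Z$, then $D'\preceq16dD$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Covering]\label{lem:cov}
For every regular $\theta^*$, the algorithm accepts some $X$ with $\theta^*\theta^{*\top}\preceq6dX$ and $(\theta^*-\bar\theta)(\theta^*-\bar\theta)^\top\preceq6dS$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
Let $X$ be accepted and let $\eta\le|\lambda|\le\lambda_0$. With probability at least $1-\eta$, the parameter $\bar\theta+\lambda v$ fits at level $N_1=\nu^CK^{1/J}N$.
\end{lemma}

\subsection{Lower bound when the number of inputs is not fixed}
\begin{theorem}\label{thm:hard}
Fix $A,\varepsilon>0$ and let $\kappa=\max\{1,(d+B)^AK^{1/2-\varepsilon}\}$. Suppose that an algorithm, polynomial in the size of the data with $m$ unrestricted, returns on all admissible data a prediction $\hat y$ with
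\[
\sup_{y\in\Y(N)}\|y-\hat y\|\le3\rho(\kappa N)+\kappa N .
\]
Then $\mathrm P=\mathrm{NP}$. This holds already for $T_p=n$ and $T_f=1$.
\end{theorem}

The algorithm in Theorem~\ref{thm:hard} is not asked to certify its error. The prediction itself is hard to find.

\section{Analysis of the Bound}\label{sec:an}
For one output and $T_p=n$, the condition $\delta_{\rm SN}>0$ of \cite{kmo} requires the smallest singular value of the past data matrix to exceed $\sqrt{nM}N$, where $M$ is its number of columns. The following example shows that this can underestimate the tolerable noise by an arbitrarily large power of $L$.

\begin{proposition}\label{prop:ex}
Fix $n\ge2$, $\varepsilon>0$ and $J>1/\varepsilon$. Take $m=0$, $T_p=n$, $T_f=1$, $\tilde y_d(t)=t^{n-1}$ and $\tilde y_{\rm ini}=0$. The conditions of both theorems of \cite{kmo} fail whenever $N\ge(n-1)!$. For large $L$, the bound of Theorem~\ref{thm:main} is finite for all integers $1\le N\le L^{n-1-\varepsilon}$.
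\end{proposition}

A Hankel matrix with $n$ rows sees only $n$ consecutive samples, over which a slow signal looks as if it had lower order. The radius $\rho$ depends on the whole record.

We do not claim that our bound is numerically smaller than those of \cite{kmo} on well-conditioned data. Note also that the order must not be overestimated. If a model of order $n-1$ is consistent, an arbitrarily large pole can be added to it, and Lemma~\ref{lem:range}(ii) gives $\rho(3N)=\infty$. No method can then give a finite bound at that level without further prior knowledge.

\section{Conclusions and Future Work}\label{sec:con}
For single-output systems of known order with a fixed number of inputs, the best prediction error bound can be approximated in polynomial time, in the sense of \eqref{eq:main}, with no signal-to-noise condition. The inflation factor grows like an arbitrarily small power of the record length. With an unrestricted number of inputs, a square-root loss is unavoidable unless $\mathrm P=\mathrm{NP}$. We have not determined whether a polylogarithmic factor is attainable in polynomial time, or whether the dependence on the word length can be removed. A practical version of the algorithm also remains to be developed.

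\section{Appendix}
\subsection{Proof of Lemma \ref{lem:fit}}
The terms in $c$ and $c'$ are arbitrary signals supported on $[L-n,L)$ and $[K-n-T_f,K)$. The equations \eqref{eq:model} of the two records, future included, are the cyclic equations at times outside $[L-n,L)\cup[K-n,K)$. For $y\in\R^{T_f}$, the signal $a(\sigma)\col(0,y)$ vanishes on $[0,K-n-T_f)$ and equals $\mathcal L(a)y$ on the next $T_f$ times.

Hence $\tilde y+\col(0,y)-\xi$ satisfies the equations of both records if and only if there are $c,c'$ with $H\theta=a(\sigma)\xi$ and $\Pm(\theta)=y$. For the first claim, take $\xi$ to be the noise, extended by zero. For the second, $\Pm(\theta)$ minus the last $T_f$ entries of $\xi$ lies in $\Y(N')$.

\subsection{Proof of Lemma \ref{lem:range}}
Let $a\ne0$ have degree at most $n$. On a non-cyclic record of length at most $K$, the equation $a(\sigma)x=f$ has a real solution with
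\begin{equation}\label{eq:absorb}
\|x\|_\infty\le(2K)^n\|f\|_\infty/\|a\|_1 .
\end{equation}
To see this, factor $a=\alpha\prod_j(z-\zeta_j)$. Invert each factor by forward recursion if $|\zeta_j|\le1$, and by backward recursion otherwise. Each step multiplies the norm by at most $K/\max(1,|\zeta_j|)$. Now use $\|a\|_1\le2^n|\alpha|\prod_j\max(1,|\zeta_j|)$ and take real parts.

(ii) Replace $a_n$ by any $\alpha\in(0,1]$. The equation errors on the measured samples are at most $2^{B+1}N'$, so by \eqref{eq:absorb} the new model is consistent at level $2N'$. As $\alpha\to0$, one of its poles $\zeta$ tends to infinity. The free response $N'|\zeta|\operatorname{Re}\zeta^{t-T_p}$ is bounded by $N'$ for $t<T_p$ and equals $N'|\zeta|$ at $t=T_p$. Adding it to the online trajectory with either sign gives $\rho(3N')\ge N'|\zeta|$.

(i) Let $E_0=100d^2E_1$. Consider first a model with $a_n=1$ and $\|a\|_1\le E_0+1$ that is consistent at level $2N$. The Gram matrix of the input Hankel matrix is a nonsingular integer matrix of size at most $d$, with entries at most $K4^B$. Thus $b$, and then the predicted outputs, are bounded by $2^{\nu^C}$.

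Each $z_k$ violates $|a(z_k)+s|\ge1/E_2$ for at most one of the $K+1$ numbers $s=2i/E_2$, $0\le i\le K$. Choose an $s$ with no violation and replace $a$ by $a+s$. If $E_2$ is large enough, \eqref{eq:absorb} restores the equations by changing each output, future included, by at most $N/T_f$. Lemma~\ref{lem:fit} then gives a regular parameter whose prediction is within $N$ of the original one.

This proves the first alternative, unless some model consistent at level $N$ has $a_n=1$ and $\|a\|_1>E_0$. In that case, rescale the model to $\|a\|_1=E_0$ and reset $a_n$ to $1$. As in (ii), the result is consistent at level $2N$. The preceding construction now gives the second alternative.

\subsection{Proof of Lemma \ref{lem:mult}}
For real $s$, the sign of $\operatorname{Re}\psi(z_k)-s$ is that of a real trigonometric polynomial of degree at most $n+1$. It changes at most $2(n+1)$ times around the cycle. Integrating over $s\in[-A,A]$, and treating $\operatorname{Im}\psi$ likewise, gives
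\[
\sum_k|\psi(z_{k+1})-\psi(z_k)|\le8(n+1)A .
\]
We have $\psi_t=K^{-1}\sum_k\psi(z_k)z_k^{-t}$, so $|\psi_0|\le A$. For $t\neq0$, sum by parts and use $K|1-z_t|\ge4|t|$.

\subsection{Proof of Lemma \ref{lem:sel}}
We construct $D$ iteratively. Start with $D=r_0^2I$, which satisfies (i) with constant $1$. Suppose that the current $D$ satisfies (i) with constant $G'$, and choose coordinates on $V$ in which $D=I$.

Write $\ell_k/\varrho_k=x_k+y_k$, with $x_k$ and $y_k$ in the complexifications of $F$ and $F^\perp$. Then $\|x_k\|^2=w_k(D^F)/\varrho_k^2\le1$. Among the $y_k$, choose a basis $(y_j)_{j\in Z}$ of their span whose determinant has largest modulus. Then $|Z|\le q$, and by Cramer's rule $y_k=\sum_{j\in Z}\gamma_{kj}y_j$ with $|\gamma_{kj}|\le1$. Consequently
\begin{equation}\label{eq:span}
\Big\|\frac{\ell_k}{\varrho_k}-\sum_{j\in Z}\gamma_{kj}\frac{\ell_j}{\varrho_j}\Big\|\le q+1 .
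\end{equation}

If (ii) holds for this $Z$, stop. Otherwise take a violating $D'$. Since $0\in\mathcal D$, we may scale it down until its largest eigenvalue is exactly $16d$. By \eqref{eq:span},
\[
w_k(D')\le\big(q+4(q+1)\sqrt d\,\big)^2\varrho_k^2\le144q^2d\,\varrho_k^2 .
\]
Replace $D$ by $D''=(1-s)D+sD'\in\mathcal D$, where $s=1/(2d)$. Then
\[
w_k(D'')\le\big((1-s)G'+72q^2\big)\varrho_k^2 .
\]
Since $D''\succeq(1-s)D$, the new value of $\varrho_k^2$ is at least $1-s$ times the old one. So $D''$ satisfies (i) with constant $G'+144q^2$.

Moreover, $\det D''\ge(1-s)^{d}\,16ds\,\det D\ge4\det D$. The determinant can grow by a total factor of at most $(r_1/r_0)^{2d}$. Hence the process stops after at most $d\log_2(r_1/r_0)$ replacements.

\subsection{Proof of Lemma \ref{lem:cov}}
\emph{A neighborhood of $\theta^*$ is feasible.} Let $H\theta^*=a^*(\sigma)\xi$ with $\|\xi\|_\infty\le3N$. Then $\xi^\top\Omega_\tau^{-1}\xi\le9hN^2$, so $\xi\xi^\top\preceq9hN^2\Omega_\tau$. Let $\theta\in\theta^*+V$ be within $r=2^{-\nu^C}$ of $\theta^*$, with $C$ large. Then $H\theta=a(\sigma)\xi+f$ with $\|f\|\le N\epsilon_0/2$. The inequality $(x+f)(x+f)^\top\preceq2xx^\top+2ff^\top$ shows that $\theta\theta^\top\in\X$.

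\emph{Choice of the cell.} Put $\Pi=I-\theta^*e^\top$ and $\mathcal D=\{\Pi X\Pi^\top:X\in\X\}$. This convex set contains $0$. By averaging the matrices just found, it contains $r_0^2I$ for $r_0=r/(dE_2\Lambda)$. Apply Lemma~\ref{lem:sel} with $r_1=3E_2$ and $\tau_k=|a^*(z_k)|^2/\Lambda$. Here $G\le\nu^C\log\Lambda$, with $C$ independent of $C_1$. We can therefore fix $C_1$ so that
\begin{equation}\label{eq:Lambda}
\Lambda\ge10^6d^3G^2R^2 .
\end{equation}

For each $j\in Z$, impose \eqref{eq:cell} at $z_j$ with $2\varrho_j\le\varrho<4\varrho_j$ and $|\alpha-a^*(z_j)|\le\varrho/4$. These values occur in Step~3, because $\varrho_j^2\ge\tau_j$ and $|\log_2\varrho|\le\nu^C+\log_2\Lambda\le\Lambda$. We have $w_j(\Pi X\Pi^\top)=|\ell_j-a^*(z_j)e|_X^2$ and $|e|_X=1$. By the triangle inequality:
\begin{itemize}
\item the cell contains every $X\in\X$ with $w_j(\Pi X\Pi^\top)\le\varrho_j^2$ for all $j\in Z$;
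\item every $X$ in the cell has $w_j(\Pi X\Pi^\top)\le36\varrho_j^2$ for all $j\in Z$.
\end{itemize}

In particular, the cell contains $\theta\theta^\top$ for all $\theta\in\theta^*+V$ within $r_0$ of $\theta^*$. It thus contains a ball of radius $2^{-\nu^C}$ in the hyperplane $e^\top Xe=1$. Contracting the cell by the factor $1/(2d)$ toward a maximizer of the determinant shows that the half-optimal points also contain such a ball. The cell is bounded by $2^{\nu^C}$. So the ellipsoid method \cite{gls} finds a half-optimal $X$ within the allotted time.

\emph{This $X$ is accepted.} Let $X'$ lie in the cell, and let $\mu$ be its largest eigenvalue relative to $X$. Comparing $X$ with $(1-1/d)X+X'/d$ gives $(1-1/d)^{d-1}\mu/d\le2$. Hence
\begin{equation}\label{eq:john}
X'\preceq6dX .
\end{equation}
Take $X'=\theta^*\theta^{*\top}$, and then conjugate by $I-\bar\theta e^\top$. This gives the two inequalities of the lemma, and also
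\[
S\preceq\Pi X\Pi^\top=S+(\bar\theta-\theta^*)(\bar\theta-\theta^*)^\top\preceq7dS .
\]
By Lemma~\ref{lem:sel}(i), the cell contains an $X'$ with $\Pi X'\Pi^\top=D/G$. By Lemma~\ref{lem:sel}(ii), $\Pi X\Pi^\top/36\preceq16dD$. With \eqref{eq:john}, these facts give
\[
S\preceq576dD,\qquad D\preceq42d^2GS .
\]
Since $|a^*(z_k)|^2\le6d\,w_k(X)$, we obtain
\begin{align*}
w_k(S)&\le576dG\big(\tau_k+w_k(D^F)\big)\\
&\le\frac{3456d^2G}{\Lambda}w_k(X)+24192d^3G^2w_k(S^F).
\end{align*}
Substitute $w_k(X)=|\bar a(z_k)|^2+w_k(S)$ and use \eqref{eq:Lambda}. The second inequality of \eqref{eq:test} follows with a factor $2$ to spare. So does the first, because $w_k(X)\ge1/(6dE_2^2)$.

The only irrational data in \eqref{eq:cell} and \eqref{eq:test} are the $z_k$. In view of the margins above, it suffices to use $\nu^C$ digits of them, and to accept only when \eqref{eq:test} is verified at this precision.

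\subsection{Proof of Lemma \ref{lem:round}}
Extend an $S^{-1}$-orthonormal basis $(f_j)$ of $F$ to one of $V$. Let $g_i=(g_{ij})_j$ be the coordinates of $v_i$. They are independent standard normal variables. By Markov's inequality, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:size}
|\lambda|\sum_{i=0}^J\|g_i\|\le R .
\end{equation}
Let $a$ be the first component of $\theta=\bar\theta+\lambda v$.

\emph{The denominator is not small.} Fix $i\ge1$ and a basis vector $f_j\in F$ whose first component $\alpha_j$ is a nonzero polynomial. Condition on all coordinates except $g=(g_{0j},g_{ij})$. Then
\[
a=\lambda\alpha_j\,(g_{0j}+g_{ij}\phi_i-\psi),
\]
where $\psi$ is a fixed real rational function of degree at most $n$. Let $z\ne\pm1$ lie on the unit circle, with $\alpha_j(z)\ne0$. The real-linear map $g\mapsto g_{0j}+g_{ij}\phi_i(z)$ has determinant $\operatorname{Im}\phi_i(z)\neq0$ and norm at most $2$. If $\gamma(z)\in\R^2$ is the preimage of $\psi(z)$, then
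\[
|a(z)|\ge\tfrac12|\lambda|\,|\alpha_j(z)|\,|\operatorname{Im}\phi_i(z)|\,\|g-\gamma(z)\| .
\]
The coordinates of $\gamma(e^{\mathrm i\omega})$ are rational functions of $\tan(\omega/2)$ of degree at most $Cn$. So $\gamma$ traces at most $Cn$ arcs, on each of which both coordinates are monotone. After a rotation by $45^\circ$, such an arc lies on the graph of a $1$-Lipschitz function. Its $\epsilon$-neighborhood therefore has Gaussian measure at most $C\epsilon$. Thus, with probability at least $1-Cn\epsilon$, we have $\|g-\gamma(z)\|\ge\epsilon$ for all these $z$ at once.

At each of $z=\pm1$, the variable $g_{0j}$ alone gives $|a(z)|\ge\epsilon|\lambda\alpha_j(z)|$ with probability at least $1-\epsilon$. Take $\epsilon=\eta/(CnJd)$ and a union bound over $(i,j)$. By \eqref{eq:phase} and $w_k(S^F)=\sum_j|\alpha_j(z_k)|^2$, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:flex}
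|a(z_k)|\ge\nu^{-C}K^{-1/J}w_k(S^F)^{1/2}\quad\text{for all }k .
\end{equation}

Assume \eqref{eq:size} and \eqref{eq:flex}. Then $|a(z_k)-\bar a(z_k)|\le Rw_k(S)^{1/2}$. If $|\bar a(z_k)|\ge2Rw_k(S)^{1/2}$, it follows that $|a(z_k)|^2\ge w_k(X)/8$. Otherwise \eqref{eq:test} gives $w_k(S)\le2\Lambda w_k(S^F)$. In that case $w_k(X)\le10R^2\Lambda w_k(S^F)$, and \eqref{eq:flex} applies. In both cases
\begin{equation}\label{eq:low}
|a(z_k)|\ge w_k(X)^{1/2}/A\ge\epsilon_0/A,\qquad A=\nu^CK^{1/J}.
\end{equation}

\emph{The misfit is small.} By \eqref{eq:low}, $a(\sigma)$ is invertible. Put $\xi=a(\sigma)^{-1}H\theta$. By \eqref{eq:allpass}, $\xi$ is a sum of terms $(\phi/a)(\sigma)Hx$, where $x$ runs over $\bar\theta,\lambda v_0,\dots,\lambda v_J$ and $\phi$ is $1$ or some $\phi_i$. Each $x$ satisfies $xx^\top\preceq\gamma_x^2X$, and $\sum_x\gamma_x\le1+R$ by \eqref{eq:size}.

Write $X=\sum_{l=1}^d\theta^l\theta^{l\top}$, and let $a^l$ be the first component of $\theta^l$. Fix $\tau$ and $x$. Recall that $yy^\top\preceq MM^\top$ implies $y=Ms$ for some $\|s\|\le1$. So \eqref{eq:lmi} yields
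\[
Hx=\sum_la^l(\sigma)\xi^l+f,
\]
with
\[
\sum_l\xi^{l\top}\Omega_\tau^{-1}\xi^l\le18hN^2\gamma_x^2,\qquad\|f\|\le\epsilon_0N\gamma_x .
\]
By \eqref{eq:low}, $\|(\phi/a)(\sigma)f\|\le AN\gamma_x$, and Lemma~\ref{lem:mult} applies to each $\phi a^l/a$. Hence the contribution of $x$ to $|\xi(\tau)|$ is at most
\[
CnA\sum_{l,t}\frac{|\xi^l(t)|}{1+|t-\tau|}+AN\gamma_x\le CnA\sqrt d\,hN\gamma_x ,
\]
by the Cauchy--Schwarz inequality. The signal $\xi$ does not depend on $\tau$. Summing over $x$ gives $\|\xi\|_\infty\le\nu^CK^{1/J}N$.

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:den}}
\emph{Computation of $\beta_X$.} For $x\in V$, let $a_x$ be its first component, and let $c_x\in\R^{T_f}$ be the vector of coefficients of its last component used in $\Pm$. Put
\begin{align*}
\Delta(x)&=-\mathcal L(\bar a)^{-1}\mathcal L(a_x),\\
\chi(x)&=\mathcal L(\bar a)^{-1}\big(c_x-\mathcal L(a_x)\Pm(\bar\theta)\big).
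\end{align*}
Then $(I-\Delta)(\Pm(\bar\theta+x)-\Pm(\bar\theta))=\chi$. Since $\Delta$ is strictly lower triangular, the expansion in Step~5 holds with $P_j=\Delta^{j-1}\chi$.

Identify triangular Toeplitz matrices and vectors with power series in $\zeta$ modulo $\zeta^{T_f}$. Then $\|P_j\|^2$ is the sum over $t$ of the coefficients of $\zeta^t\zeta'^t$ in $Y_1^{j-1}Y_2Y_3^{j-1}Y_4$, where
\[
(Y_1,Y_2,Y_3,Y_4)=(\Delta(\zeta),\chi(\zeta),\Delta(\zeta'),\chi(\zeta')).
\]
These are commuting linear functions of $v$, whose covariance is rational. The required Gaussian moment is read off from
\[
\E\Big(\sum_{i}s_iY_i\Big)^{2j}=(2j-1)!!\,\Big(\sum_{i,l}s_is_l\,\E[Y_iY_l]\Big)^{j}.
\]
The right side is a polynomial in six variables of polynomial degree, so it can be expanded exactly in polynomial time. Together with the number of cells, this gives the stated running time.

\emph{Validity.} By Lemmas~\ref{lem:range}(i) and \ref{lem:cov}, some $X$ is accepted. Under the second alternative of Lemma~\ref{lem:range}(i), the $a$-block of an accepted $X$ has trace at least $(99d^2E_1)^2/(6d^2)$, and $\beta=\infty$.

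Under the first alternative, it suffices to show that $\sum_j\|P_j(x)\|\le\beta_X$ whenever $xx^\top\preceq6dS$. Write $v=Mg$ with $g$ standard normal. Since $MM^\top\succeq S$, we have $x=sMg_0$ with $\|g_0\|=1$ and $0\le s\le\sqrt{6d}$. Let $\mathrm{He}_j$ be the monic Hermite polynomial, whose Gaussian second moment is $j!$. Gaussian integration by parts gives
\[
\E\big[P_j(Mg)\,\mathrm{He}_j(g_0^\top g)\big]=j!\,P_j(Mg_0).
\]
By the Cauchy--Schwarz inequality, $\|P_j(Mg_0)\|^2\le\E\|P_j(v)\|^2$. The claim follows by homogeneity.

\emph{Optimality when $\beta=\infty$.} For the responsible $X$, some coefficient of the first component of $\bar\theta+v$ is Gaussian with second moment at least $100E_1^2$. Its modulus is at least $E_1$ with probability at least $1/2$. By Lemma~\ref{lem:round}, some such parameter also fits at level $N_1$. Lemmas~\ref{lem:fit} and \ref{lem:range}(ii) give $\rho(3N_1)=\infty$.

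\emph{Optimality when $\beta<\infty$.} We use two published inequalities.
\begin{itemize}
\item Carbery--Wright \cite{cw}: a nonzero polynomial $f$ of degree at most $j$ in standard Gaussian variables satisfies $\Pr\big(|f|\le\epsilon(\E f^2)^{1/2}\big)\le Cj\epsilon^{1/j}$.
\item Remez and Markov \cite[Sec.~5.1]{be}: if a real polynomial $f$ of degree at most $k$ satisfies $|f|\le1$ on $[-1,1]$ outside a set of measure $k^{-2}$, then $|f|\le C$ on $[-1,1]$, and hence $|f^{(j)}(0)|\le Ck^{2j}$.
\end{itemize}

We may assume that $\rho(N_1)<\infty$. Let $y^\circ$ be the center of the smallest ball containing $\Y(N_1)$, and put $\rho'=\rho(N_1)+\sqrt{T_f}N_1$. By Lemma~\ref{lem:fit}, every $\theta$ that fits at level $N_1$ has $\|\Pm(\theta)-y^\circ\|\le\rho'$.

Fix an accepted $X$ and an index $j$. Let $s$ be uniform on $[-1,1]$. By Lemma~\ref{lem:round}, $\bar\theta+s\lambda_0v$ fails to fit with probability at most $2\eta$. So, with probability at least $3/4$ over $v$, the failing values of $s$ have Lebesgue measure at most $16\eta=T_f^{-2}$. Carbery--Wright, applied to $\|P_j(v)\|^2$, shows that with probability at least $3/4$,
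\[
\|P_j(v)\|\ge(CT_f)^{-j}\big(\E\|P_j(v)\|^2\big)^{1/2}.
\]
Take a $v$ with both properties. Apply the second inequality to the scalar projections of $s\mapsto\Pm(\bar\theta+s\lambda_0v)-y^\circ$. It gives $\lambda_0^j\|P_j(v)\|\le CT_f^{2j}\rho'$. Summing over $j$,
\[
\beta_X\le C\rho'\sum_{j\ge1}\Big(\frac{C\sqrt d\,T_f^3}{\lambda_0}\Big)^j\le\frac{\rho'}9,
\]
provided $C_0$ is large. The constants in this display do not depend on $C_0$.

Next, with positive probability $\bar\theta+v$ fits and $\sum_j\|P_j(v)\|\le4\beta_X$. Hence $\|\Pm(\bar\theta)-y^\circ\|\le13\rho'/9$ for every accepted $X$. Therefore
\[
\beta\le N+2+\tfrac{26}9\rho'+\tfrac19\rho'\le3\rho(N_1)+3\sqrt{T_f}N_1+3N .
\]
Since $\rho$ is nondecreasing, \eqref{eq:main} follows.

For Corollary~\ref{cor:den}, sample $\bar\theta+v$ from any accepted $X$, compute $a(\sigma)^{-1}H\theta$, and repeat until its norm $\|\cdot\|_\infty$ is at most $2N_1$. By \eqref{eq:low}, $\nu^C$ digits of the sample suffice.

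\subsection{Proof of Theorem \ref{thm:hard}}
We may assume $\varepsilon<1/2$. We encode a 3-CNF formula in variables $1,\dots,k$, using $m=k+1$ inputs indexed by $0,\dots,k$.

\emph{Denominators.} For $x=(x_0,\dots,x_k)$, list the pairs
\[
(11x_0+10x_j,\,11x_0-10x_j),\quad(11x_j+10x_0,\,11x_j-10x_0)
\]
for $j\ge1$. For each clause add the pair $(x_0,\,2x_0\pm x_i\pm x_j\pm x_l)$, with the signs of its literals. Let $r$ be the number of pairs, $I_i=[\frac{2i-1}{2r},\frac ir]$, and $I=\bigcup_{i=1}^rI_i$.

Let $f_x$ be the piecewise linear function on $[0,1]$ that vanishes at $0$ and takes the $i$-th pair of values at the ends of $I_i$. Its Lipschitz constant is at most $84r\|x\|_\infty$. The Bernstein operator $\mathcal B_\mu$ approximates a $1$-Lipschitz function within $1/(2\sqrt\mu)$. So for $\mu=(840r)^2$, the polynomial
\[
A_x(s)=\mathcal B_\mu f_x(s)+x_0s^{\mu+1}/20
\]
is within $\|x\|_\infty/10$ of $f_x$. With $\delta=1/(600r)$, we obtain two facts.
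\begin{enumerate}
\item[(a)] If $x_0=1$ and $(x_1,\dots,x_k)\in\{\pm1\}^k$ satisfies the formula, then $|A_x|\ge0.4$ within distance $3\delta$ of $I$. Indeed, the entries of each pair have the same sign and modulus at least $1$.
\item[(b)] If $\|x\|_\infty=1$ and $A_x$ has no zero in $I$, then $|x_0|\ge0.9$, $0.89\le|x_j/x_0|\le1.12$, and the signs of the $x_j/x_0$ satisfy the formula. Indeed, the entries of each pair are both above $-0.1$ or both below $0.1$. This gives $10|x_j|<11|x_0|+0.1$ and $10|x_0|<11|x_j|+0.1$, and then excludes a clause with three false literals.
\end{enumerate}

Put $n=2\mu+2$ and $s(z)=(2+z+z^{-1})/4$, which maps the unit circle onto $[0,1]$. Define
\[
a_x(z)=z^{\mu+1}A_x(s(z))=\sum_jx_j\alpha_j(z).
\]
Its coefficient of $z^n$ is $\gamma x_0$, with $\gamma=4^{-\mu-1}/20$. On the circle $|a_x|\le22\|x\|_\infty$, so $\|a_x\|_1\le22n\|x\|_\infty$. Each $\alpha_j$ is nonzero. We can therefore choose distinct integers $t_j\in[2,n+m+2]$ such that $g_j=z^n-1/t_j$ is coprime to $\alpha_j$. Let $g=\prod_jg_j$ and $b_x=(x_jg_j)_j$.

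\emph{Offline data.} Shifts are now non-cyclic. Let $t^\circ=n(m+1)$. The record starts with a segment of length $t^\circ+n+1$ on which
\[
\tilde y_d=\Gamma g(\sigma)\delta_{t^\circ},\qquad u_j=\Gamma(\alpha_jg/g_j)(\sigma)\delta_{t^\circ},
\]
with $\Gamma$ large. The equation errors of $(a,b)$ there are $\Gamma$ times the coefficients of $ag-\sum_jb^j\alpha_jg/g_j$, where $b^j$ is the $j$-th entry of $b$. Reducing modulo each $g_j$ shows that they vanish exactly when $(a,b)=(a_x,b_x)$ for some $x$.

Let $Q$ be a power of two of size about $r^{C'}$, where $C'$ is large and depends only on $A$ and $\varepsilon$. The Rudin--Shapiro polynomials $U_1,U_2$ have $Q$ coefficients, all $\pm1$, and satisfy $|U_1|^2+|U_2|^2=2Q$ on the circle \cite{rudin}. Let
\[
\Psi(z)=z^{\mu'}(\mathcal B_{\mu'}\mathbf 1_{I'})(s(z)),\qquad\mu'=\lceil Cr^2n\log Q\rceil,
\]
where $I'$ is the $\delta$-neighborhood of $I$.

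Append $2m$ slots of length $4Q$, indexed by $(j,i)$ with $i\in\{1,2\}$. In slot $(j,i)$, in local time, put $u_j=(\Psi U_i)(\sigma)\delta_{3Q-1}$. The other inputs and the measured output are zero there. These isolated bursts make the input Hankel matrix of full row rank. Also $K\le10mQ$.

On the circle, $|\Psi|\le1$. By Hoeffding's inequality, $|\Psi|\ge1/2$ where $s(z)\in I$, and $|\Psi|\le(2K)^{-n-1}$ where $s(z)$ is at distance at least $2\delta$ from $I$.

\emph{Satisfying assignments are consistent.} Let $x$ be as in (a). The equation error of $(a_x,b_x)$ is $\Psi(\sigma)w$, where $w$ consists of the disjoint bursts $-x_jg_jU_i$. Thus $\|w\|_\infty\le3/2$.

Let $\chi$ be a cutoff on the circle that equals $1$ where $\operatorname{dist}(s(z),I)\le2\delta$, vanishes where this distance is at least $3\delta$, and is linear in the distance in between. By (a) and Bernstein's inequality, $\chi\Psi/a_x$ is bounded by $3$ and is $C\mu'$-Lipschitz. By Parseval's identity and Cauchy--Schwarz, its Fourier coefficients have $\ell_1$-norm at most $C\mu'$. They are real, by conjugate symmetry.

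Applying this filter to $w$ gives a noise of size at most $C\mu'$ that accounts for $(\chi\Psi)(\sigma)w$. The remainder has norm at most $2\sqrt K(2K)^{-n-1}$ and is absorbed by \eqref{eq:absorb}. So $(a_x,b_x)$ is consistent at level $N=\lceil C\mu'\rceil$.

\emph{Consistent models give satisfying assignments.} Let $(a,b)$ be consistent at level $N^*=\sqrt Q/(10^3n^2)$, with noise $\xi$. Apart from the factor $\Gamma$, the linear maps above have rational matrices of bit size $r^C$. The first segment therefore forces $(a,b)$, after rescaling, to lie within $2^{r^C}N^*/\Gamma$ of some $(a_x,b_x)$ with $\|x\|_\infty=1$. We take $\Gamma=2^{\lceil(r\log Q)^C\rceil}$ with $C$ large.

Suppose that $a_x(\zeta)=0$ with $|\zeta|=1$ and $s(\zeta)\in I$. Choose $j$ with $|x_j|=1$ and $i$ with $|U_i(\zeta)|\ge\sqrt Q$. In slot $(j,i)$,
\[
a_x(\sigma)\xi=-x_j(g_j\Psi U_i)(\sigma)\delta_{3Q-1},
\]
up to an error of $\ell_1$-norm at most $1$. Multiply by $\zeta^{-t}$ and sum over $0\le t<3Q$. The right side gives a number of modulus $|g_j\Psi U_i|(\zeta)\ge\sqrt Q/4$. Since $a_x(\zeta)=0$, only $2n$ boundary samples contribute on the left. Their total is at most $2n\|a_x\|_1N^*\le0.05\sqrt Q$. This is a contradiction, so (b) applies to $x$.

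\emph{The query.} Take $T_p=n$, zero online data, $T_f=1$, and a future input equal to $\Gamma'=10^4nK$ in channel $j\ge1$ and zero elsewhere. Every $y\in\Y(N^*)$ then satisfies
\[
|\gamma y/\Gamma'-x_j/x_0|\le0.01
\]
for some $x$ as in (b). After denominators are cleared, $d+B\le(r\log Q)^C$. Also $N^*/N\ge\sqrt Q/(r\log Q)^C$. So $\kappa N\le N^*$ when $C'$ is large, and the data have polynomial size.

Suppose that the formula is satisfiable and that variable $j$ is true in all its solutions. Then $\Y(N^*)\subset[0.88,1.13]\,\Gamma'/\gamma$. Hence $3\rho(\kappa N)+\kappa N<0.4\,\Gamma'/\gamma$, and the algorithm returns $\hat y>0$. Symmetrically, $\hat y<0$ if the variable is false in all solutions.

In every case, fixing variable $j$ according to the sign of $\hat y$ preserves satisfiability. Add the corresponding unit clause, with its literal repeated three times, and continue with the next variable. Run each call under its polynomial time limit, and check the final assignment. This decides 3-SAT in polynomial time.

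\subsection{Proof of Proposition \ref{prop:ex}}
The $(n-1)$-th difference of $t^{n-1}$ is $(n-1)!$. So the past data matrix has a singular value of at most $(n-1)!\sqrt M$. The full Hankel matrix already has rank $n$, so truncation does not change it. This proves the first claim.

Suppose that $\rho(N')=\infty$. Then the monic denominators consistent at level $N'$ are unbounded. Normalize them and pass to a limit. This gives a signal $y$ within $N'$ of $t^{n-1}$ that, on $[0,L-n)$, is a free response of order at most $n-1$.

With $s=\lfloor(L-n-1)/(2n-2)\rfloor$, the matrix $[y((i+j)s)]_{i,j=0}^{n-1}$ is then singular. It is entrywise within $N'$ of the nonsingular matrix $s^{n-1}[(i+j)^{n-1}]$. Hence $N'\ge c_nL^{n-1}$ for large $L$, where $c_n>0$ depends only on $n$. Since $B=O(n\log L)$, we have $\kappa=o(L^\varepsilon)$. Thus $\rho(\kappa N)<\infty$, and \eqref{eq:main} gives the second claim.

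\end{document}
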